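\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,algorithm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\Mult}{\mathrm{Mult}}
\newcommand{\Push}{\mathrm{Push}}
\DeclareMathOperator{\osc}{osc}

\title{Convolutional neural networks of polylogarithmic size\\ for parametric obstacle problems in any space dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We approximate the map from the coefficient, forcing and obstacle of an elliptic obstacle problem to its finite element solution by convolutional neural networks (CNNs). For accuracy $\varepsilon$, Eigel, Hei\ss{} and Sch\"utte gave a parameter bound that is logarithmic in $1/\varepsilon$ but grows algebraically in the inverse mesh size $1/h$. We prove that $O(\log^4(1/h)\log(1/\varepsilon))$ parameters suffice in every space dimension, and $O(\log^2(1/h)\log(1/\varepsilon))$ in the plane. At least of the order of $\log(1/h)$ parameters are necessary. No regularity of the coefficient or of the contact set is required. The networks emulate a new multi-level solver that converges globally at a rate depending only polylogarithmically on $h$. In three dimensions, monotone multigrid is known not to have such a rate.
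\end{abstract}

\section{Introduction}

A clamped membrane that is pressed against a rigid body touches it on a set that has to be found together with the displacement. This is the obstacle problem, the model case of a free boundary problem. In uncertainty quantification, its coefficient $\kappa$, forcing $f$ and obstacle $\varphi$ depend on a parameter $\bfy\in\Gamma\subseteq\R^{\mathbb N}$. For each $\bfy$ one seeks $u$ with $u=0$ on $\partial D$ and
\begin{equation}\label{eq:pde}
u\ge\varphi,\qquad -\nabla\cdot(\kappa\nabla u)\ge f,\qquad
(u-\varphi)\bigl(\nabla\cdot(\kappa\nabla u)+f\bigr)=0\qquad\text{in }D .
\end{equation}
As many realizations are needed, surrogates for the map $(\kappa,f,\varphi)\mapsto u$ are of interest.

Schwab and Stein \cite{SS} built such surrogates from proximal iterations, and Fourier neural operators are applied to random obstacles in \cite{ZW}. For the equation without an obstacle, Hei\ss, G\"uhring and Eigel \cite{HGE} emulate multigrid cycles by CNNs. On a mesh of size $h$ with $L\simeq\log(1/h)$ levels, this gives accuracy $\varepsilon$ with $O(L\log(1/\varepsilon))$ parameters. Eigel, Hei\ss{} and Sch\"utte \cite{EHS} carried the approach over to \eqref{eq:pde}. Their main result \cite[Corollary 5.3]{EHS} is a bound of order $\omega^{-1}\log(1/\varepsilon)$, where $\omega$ is the damping parameter of a projected Richardson iteration. It is of order $h$ in that corollary and of order $h^2$ in \cite[Section 4.2]{EHS}. They also emulate a monotone V-cycle, but derive no error bound from it.

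Convergence theory for such cycles does exist, see \cite{Tai,GK,Badea}. In the plane, Tai's constraint decomposition method \cite{Tai} halves the error in $O(L^2)$ cycles, so unrolling it leads to $O(L^3\log(1/\varepsilon))$ parameters. In three dimensions this route cannot give a polylogarithmic bound. Park \cite{Park} recently proved sharp estimates, by which the worst-case contraction factor is $1-\Theta(h^{2/3})$ for monotone multigrid and $1-\Theta(h)$ for constraint decomposition.

The discrete problem is a quadratic program with a symmetric M-matrix, and it has also been studied in that form. Chen, Peng and Wang \cite{CPW} solve its graph Laplacian version in nearly linear time. Their algorithm is randomized and relies on graph sparsifiers and vertex elimination, so it does not provide a network of small depth. Vladu \cite{Vladu} solves the problem in $N$ unknowns by $\widetilde O(N^{1/3})$ linear systems. Liu, Sidford and Tu \cite{LST} reach polylogarithmically many linear systems for the related problem of scaling an M-matrix.

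The solver developed here never transfers the obstacle to a coarse grid. Coarse grids enter only through BPX preconditioners \cite{BPX}, whose entries are nonnegative. This sign property allows problems with a load of one sign to be solved to moderate accuracy by multiplicative updates of the contact force. A general residual cannot be split into its positive and negative part, because that splitting is unstable in $H^{-1}$. We therefore pass through a geometric sequence of shifts of the operator, along which the relevant part of the residual stays controlled in $L^2$.

\medskip\noindent Main contributions:
\begin{itemize}
\item For all $\varepsilon\in(0,1)$ and $R>0$ there is a CNN $\Psi$ whose $H^1$ error is at most $\varepsilon R$ for all uniformly elliptic coefficients and all forcings and obstacles of size at most $R$. Its number of parameters satisfies
\[
\#\Psi\le C L^4\log(2/\varepsilon)\quad\text{for every }d,\qquad
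\#\Psi\le C L^2\log(2/\varepsilon)\quad\text{for }d=2,
\]
see Theorem~\ref{thm:main}. A lower bound of order $L$ is given in Proposition~\ref{prop:lower}.
\item In every dimension, the error of the discrete obstacle problem can be halved by $O(L^3)$ multi-level sweeps of linear cost (Theorem~\ref{thm:cycle}). We know of no earlier geometric multi-level method with a proven global polylogarithmic rate for $d\ge3$.
\item In the plane, an accelerated form of Tai's decomposition needs only $O(L)$ sweeps (Theorem~\ref{thm:plane}).
\end{itemize}

\section{Preliminaries}

Let $D=(0,1)^d$. Fix $0<\mathfrak c\le\mathfrak C$ and an integer $n_0\ge2$. The letter $C$ and the relation $\simeq$ refer to positive constants that depend only on $d,n_0,\mathfrak c,\mathfrak C$.

For vectors, $|\cdot|$ and $\ip{\cdot,\cdot}$ are Euclidean, and $\norm v_M^2=\ip{Mv,v}$. Products, minima, inequalities and $v^\pm=\max\{\pm v,0\}$ are understood componentwise. The vector of ones is $\one$, and $\preceq$ is the order of symmetric matrices.

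For $\ell=1,\dots,L$, divide $D$ into cubes of side $h_\ell=2^{1-\ell}/n_0$. Divide each cube into the $d!$ Kuhn simplices. The vertices of such a simplex form a path from the lowest to the highest corner of the cube, with one step in each coordinate direction. For $d=2$ this is the uniform triangulation used in \cite{HGE,EHS}. The P1 spaces $V_1\subset\dots\subset V_L\subset H_0^1(D)$ are nested. Put $h=h_L$ and $N=\dim V_L$. We identify $v\in V_\ell$ with the vector of its interior nodal values, so that $\norm v_{L^2}^2\simeq h_\ell^d|v|^2$.

Let $P_\ell$ be the matrix of the embedding $V_\ell\subset V_{\ell+1}$, and let $\Pi_\ell=P_{L-1}\cdots P_\ell$ with $\Pi_L=I$. The matrix $P_\ell$ copies the values at coarse nodes and takes averages at midpoints of coarse edges. Its entries are nonnegative, its row sums are at most one, and it is given by a fixed stencil of size $3^d$.

Two classical facts are used. The first is the multi-level norm equivalence \cite{Oswald,BY}
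\begin{equation}\label{eq:bpx}
\norm{\nabla v}_{L^2}^2\simeq\min\Bigl\{\sum_{\ell=1}^Lh_\ell^{-2}\norm{v_\ell}_{L^2}^2:\ v=\sum_{\ell=1}^Lv_\ell,\ v_\ell\in V_\ell\Bigr\},\qquad v\in V_L .
\end{equation}
The second is the discrete Sobolev inequality for $d=2$ \cite[Section 4.9]{BS}, combined with scaling and the Poincar\'e inequality. If $Q$ is a square of side $H$ composed of cells of size $h$ and $v$ is a P1 function on $Q$, then $\osc_Qv=\max_Qv-\min_Qv$ satisfies
\begin{equation}\label{eq:sobolev}
(\osc_Qv)^2\le C\bigl(1+\log(H/h)\bigr)\norm{\nabla v}_{L^2(Q)}^2 .
\end{equation}

\section{Parametric obstacle problem}

The coefficient and the obstacle are given by P1 functions $\kappa_h,\varphi_h$ on the finest mesh, boundary nodes included. We call the data \emph{$R$-admissible} if
\[
\mathfrak c\le\kappa_h\le\mathfrak C,\qquad \varphi_h\le0\ \text{ on }\partial D,\qquad
\norm f_{H^{-1}}+\norm{\varphi_h}_{H^1}\le R .
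\]
All estimates are uniform over such data. They therefore hold for any parametrization and any parameter dimension, and $\bfy$ is dropped from the notation.

Let $A$ be the stiffness matrix of $\kappa_h$ on $V_L$. In algebraic expressions, $f\in\R^N$ denotes the load vector and $\varphi\in\R^N$ the interior nodal values of $\varphi_h$.

\begin{problem}[Discrete obstacle problem]\label{prob}
Find the minimizer $u^*$ of $J(u)=\frac12\norm u_A^2-\ip{f,u}$ among all feasible $u\in\R^N$, that is, all $u\ge\varphi$.
\end{problem}

This is equivalent to \cite[Problem 3.2]{EHS}. For feasible $u$, the optimality condition $\ip{Au^*-f,u-u^*}\ge0$ gives
\begin{equation}\label{eq:excess}
E(u):=J(u)-J(u^*)\ge\tfrac12\norm{u-u^*}_A^2 .
\end{equation}
On a Kuhn simplex, the partial derivatives of a P1 function $v$ are its difference quotients along the $d$ axis-parallel edges. Hence
\begin{equation}\label{eq:edges}
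\int_D\kappa_h|\nabla v|^2=\sum_{\{x,x'\}}\omega_{xx'}\bigl(v(x)-v(x')\bigr)^2,\qquad
\omega_{xx'}=h^{-2}\sum_{T\ni x,x'}\int_T\kappa_h>0,
\end{equation}
where $\{x,x'\}$ runs over the axis-parallel edges and $T$ over the simplices. In particular, the off-diagonal entries of $A$ are nonpositive.

\section{Multi-level solver}

\subsection{Nonnegative preconditioners}

The solver for general $d$ uses only the following algebraic properties.

\begin{assumption}\label{ass:matrix}
The matrix $A$ is symmetric, has nonpositive off-diagonal entries, and satisfies $\alpha I\preceq A\preceq\beta I$ with $\alpha>0$. There are $\gamma\in(0,1]$ and symmetric matrices $B_\mu$ with nonnegative entries such that
\[
\gamma(A+\mu I)^{-1}\preceq B_\mu\preceq(A+\mu I)^{-1}\qquad\text{for }0<\mu\le\beta .
\]
\end{assumption}

\begin{lemma}[Truncated BPX preconditioners]\label{lem:bpx}
The stiffness matrix satisfies Assumption~\ref{ass:matrix} with $\alpha\simeq h^d$, $\beta\simeq h^{d-2}$, $\gamma\simeq1$ and
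\[
B_\mu=c_0\sum_{\ell=k(\mu)}^Lh_\ell^{2-d}\,\Pi_\ell\Pi_\ell^\top
\]
for some $c_0\simeq1$ and some level $k(\mu)$. The numbers $\alpha,\beta,\gamma$ and the matrices $B_\mu$ are the same for all admissible coefficients.
\end{lemma}

Such equivalences are well known, compare \cite{BPV}. A derivation is included in Appendix~\ref{app:solver}, which contains all proofs for this section.

By a \emph{step} we mean an application of $A$ or of some $B_\mu$, an affine combination of two vectors, a componentwise product, or a componentwise positive part. Componentwise minima and maxima take a bounded number of steps. Once its scalar parameters are chosen, each procedure in Sections~\ref{sec:mult}--\ref{sec:cycle} is a fixed sequence of steps, with no branching and no division by data. We write $C_\gamma$ for constants that depend only on $\gamma$.

\subsection{Multiplicative iteration}\label{sec:mult}

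Fix $\mu\in(0,\beta]$ and write $M=A+\mu I$ and $B=B_\mu$. Then $\underline bI\preceq B\preceq\overline bI$ with $\underline b=\gamma/(2\beta)$ and $\overline b=1/\alpha$. Let $s\ge0$, and let either $c\in[0,\infty)^N$ or $c\equiv\infty$. For $w,\nu\in\R^N$ with $0\le\nu\le c$ define
\[
H(w)=\ip{c,(w-s)^+},\qquad \Delta(w,\nu)=H(w)-\ip{\nu,w-s}\ge0,
\]
where $\infty\cdot0=0$. For $c\equiv\infty$, the function $H$ encodes the constraint $w\le s$. The defect $\Delta$ measures the violation of complementarity. It vanishes exactly when $\nu\in\partial H(w)$.

Given $z\in\R^N$, we look for $\nu$ that makes $\Delta(z-B\nu,\nu)$ small. The procedure $\Mult(z,s,c)$ has parameters $\theta\in(0,1]$ and $0<\underline\sigma\le\overline\sigma$. Put
\[
\zeta=\theta\underline\sigma\sqrt{\underline b/N},\qquad
\overline a=4\overline\sigma\sqrt{\overline b},\qquad
\Lambda=\log(2\overline b/\underline b)>1,\qquad K=\lceil8\Lambda/\theta\rceil,
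\]
and $\Phi(t)=\frac34+\bigl((t+\frac12)^+\bigr)^2$. The procedure has three parts.
\begin{enumerate}
\item Set $a=(1+\theta)(z-s+\zeta\one)^+$.
\item Starting from $q=\one/(2\overline a)$, repeat $q\leftarrow2q(\one-aq)$ exactly $\lceil\log_2(\overline a/\zeta)\rceil$ times. This is Newton's method for $1/(2a)$.
\item Return $\nu=\frac1K\sum_{k=0}^{K-1}x^k$, where
\begin{equation}\label{eq:mult}
x^0=\min\{c,a/\overline b\},\qquad x^{k+1}=\min\bigl\{c,\ x^k\,\Phi\bigl(q(a-Bx^k)\bigr)\bigr\}.
\end{equation}
\end{enumerate}

Iteration \eqref{eq:mult} is a capped, division-free relative of the update $x\leftarrow xa/(Bx)$ of \cite{DM,LS}. Its analysis borrows the majorization argument of \cite{LS} and an entropy argument in the spirit of \cite{Egg}. That nonnegative data remove the algebraic dependence on conditioning is known from positive linear programming and, for least squares, from \cite{DLPS}. Below, $\mathcal L=\log\bigl(2N\beta\overline\sigma/(\alpha\underline\sigma)\bigr)$.

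\begin{lemma}\label{lem:mult}
The procedure $\Mult$ takes at most $C_\gamma\mathcal L/\theta$ steps. If $\sigma\in[\underline\sigma,\overline\sigma]$ and $\norm z_{B^{-1}}\le\sigma$, its output satisfies $0\le\nu\le c$ and
\[
\Delta(z-B\nu,\nu)\le64\,\theta\sigma^2 .
\]
\end{lemma}

The bound does not involve the sizes of $s$ and $c$. This matters because these vectors will be the current gap and contact force, which do not tend to zero with the error.

\subsection{Problems with a nonnegative load}

Let $g\ge0$ and consider the functional $\frac12\norm w_M^2-\ip{g,w}+H(w)$. We minimize it by a preconditioned proximal gradient method with inexact proximal steps, as in \cite{SLB,CPW}.

The procedure $\Push_\mu(g,s,c)$ has parameters $\delta\in(0,1]$ and $0<\underline\sigma\le\overline\sigma$. Let $\rho=1-\gamma/2$ and let $i_*$ be the least integer with $3\gamma^{-2}\rho^{2i_*}\le\delta$. Starting from $w^0=0$, compute for $i=0,\dots,i_*$
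\begin{equation}\label{eq:push}
z^i=w^i+B(g-Mw^i),\qquad \nu^i=\Mult(z^i,s,c),\qquad w^{i+1}=z^i-B\nu^i .
\end{equation}
Here $\Mult$ is run with $\theta_i=(\gamma\rho^i/48)^2$ and with the bounds $3\underline\sigma/\sqrt\gamma$ and $3\overline\sigma/\sqrt\gamma$. The output is $(w,\nu)=\bigl((w^{i_*+1})^+,\nu^{i_*}\bigr)$.

\begin{lemma}\label{lem:push}
The procedure $\Push_\mu$ takes at most $C_\gamma\mathcal L/\delta$ steps. If $g\ge0$, $\sigma\in[\underline\sigma,\overline\sigma]$ and $\norm g_{M^{-1}}\le\sigma$, its output satisfies $w\ge0$, $0\le\nu\le c$ and
\[
\Delta(w,\nu)+\tfrac12\norm{g-\nu-Mw}_{M^{-1}}^2\le\delta\sigma^2 .
\]
In particular, $w\le s$ if $c\equiv\infty$.
\end{lemma}

\subsection{The shift cycle}\label{sec:cycle}

Algorithm~\ref{alg} is an inexact proximal point method \cite{Rock} whose step sizes $1/\mu_j$ double at each stage. It maintains a feasible iterate $u_j$, a contact force $\lambda_j\ge0$ and an unbalanced load $g_j$. The positive part of the load lifts the membrane and releases contact force. The negative part lowers the membrane and creates contact force.

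Each stage leaves a defect $e_j$, which is small in the norm of $(A+\mu_jI)^{-1}$ but need not be small in the norm of $A^{-1}$. It is therefore split as $e_j\approx Av_j+\mu_jv_j$. The first part is small in the norm of $A^{-1}$ and is dropped. The second part joins the next load.

\begin{algorithm}[ht]
\caption{Shift cycle}\label{alg}
\textbf{Input:} a feasible vector $u$ and a number $\eta>0$.\\
\textbf{Parameters:} $n=\lceil\log_2(\beta/\alpha)\rceil+4$, $\mu_j=2^{-j}\beta$ and $M_j=A+\mu_jI$. All calls of $\Push$ use $\delta=1/(12800\,n)$, $\underline\sigma=\eta/\sqrt n$ and $\overline\sigma=4\eta$.
\begin{enumerate}
\item Set $u_0=\max\{u+(f-Au)/\beta,\varphi\}$, $w_0=u_0-u$, $\lambda_0=\beta w_0-(f-Au)$ and $g_0=(\beta I-A)w_0$.
\item For $j=1,\dots,n$:
\begin{enumerate}[label=(\alph*)]
\item $(w_j^\uparrow,\nu_j^\uparrow)=\Push_{\mu_j}(g_{j-1}^+,\ 0,\ \lambda_{j-1})$.
\item $(w_j^\downarrow,\nu_j^\downarrow)=\Push_{\mu_j}(g_{j-1}^-,\ u_{j-1}+w_j^\uparrow-\varphi,\ \infty)$.
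\item $w_j=w_j^\uparrow-w_j^\downarrow$, \ $u_j=u_{j-1}+w_j$, \ $\lambda_j=\lambda_{j-1}-\nu_j^\uparrow+\nu_j^\downarrow$.
\item $e_j=g_{j-1}+\lambda_j-\lambda_{j-1}-M_jw_j$.
\item Obtain $v_j$ by $\lceil n/\gamma\rceil$ iterations $v\leftarrow v+B_{\mu_j}(e_j-M_jv)$, starting from $v=0$.
\item $g_j=\mu_j(w_j+v_j)$.
\end{enumerate}
\item \textbf{Return} $u_n$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Convergence of the shift cycle]\label{thm:cycle}
Let Assumption~\ref{ass:matrix} hold. Algorithm~\ref{alg} takes at most $C_\gamma n^2(n+\log N)$ steps. If $u$ is feasible and $E(u)\le\eta^2$, then $u_n$ is feasible and $E(u_n)\le\eta^2/4$.
\end{theorem}

By Lemma~\ref{lem:bpx}, a cycle for the finite element problem has $O(L^3)$ steps in every dimension. Each step costs $O(N)$ arithmetic operations.

\begin{remark}
Every positive definite symmetric M-matrix satisfies Assumption~\ref{ass:matrix} with $B_\mu=(A+\mu I)^{-1}$ and $\gamma=1$. For such a matrix, a given bound on $E$ is therefore reduced by a factor $\varepsilon$ with
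$O\bigl(\log^2(2\beta/\alpha)\log(2N\beta/\alpha)\log(2/\varepsilon)\bigr)$
linear solves, all with scalar shifts of $A$. This compares with $\widetilde O(N^{1/3})$ solves in \cite{Vladu}.
\end{remark}

\subsection{A faster cycle in the plane}

For $d=2$ we combine the decomposition of Tai \cite{Tai} with acceleration. Restarted acceleration of Schwarz methods was proposed in \cite{ParkAcc}. Here it is applied to the multi-level coefficients, and the iterate is decomposed anew at each restart.

For $s\in\R^N$ with $s\ge0$, let $m_L(s)=s$ and
\[
m_\ell(s)_i=\min\{m_{\ell+1}(s)_j:\ (P_\ell)_{ji}>0\},\qquad \ell=L-1,\dots,1 .
\]
Up to sign, this is the monotone restriction of \cite{GK,EHS}. Put $Z_1(s)=m_1(s)$ and $Z_\ell(s)=m_\ell(s)-P_{\ell-1}m_{\ell-1}(s)$ for $\ell\ge2$. Since $P_\ell$ has nonnegative entries and row sums at most one,
\begin{equation}\label{eq:decomp}
Z_\ell(s)\ge0,\qquad \sum_{\ell=1}^L\Pi_\ell Z_\ell(s)=s .
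\end{equation}
We minimize $G(z)=J(\varphi+\sum_\ell\Pi_\ell z_\ell)$ over $z=(z_1,\dots,z_L)\ge0$. By \eqref{eq:bpx} with $d=2$, the gradient of $G$ has a Euclidean Lipschitz constant $C_G\simeq1$ that is valid for all admissible coefficients. The FISTA iteration starts from $\hat z^1=z^0$ and $t_1=1$ and reads
\begin{equation}\label{eq:fista}
z^i=\Bigl(\hat z^i-\frac{\nabla G(\hat z^i)}{C_G}\Bigr)^+,\quad
t_{i+1}=\frac{1+\sqrt{1+4t_i^2}}2,\quad
\hat z^{i+1}=z^i+\frac{t_i-1}{t_{i+1}}(z^i-z^{i-1}).
\end{equation}
By \cite[Theorem 4.4]{BT}, every constrained minimizer $z^*$ of $G$ satisfies
\begin{equation}\label{eq:fistarate}
G(z^k)-G(z^*)\le\frac{2C_G\,|z^0-z^*|^2}{(k+1)^2},\qquad k\ge1.
\end{equation}

\begin{theorem}[Convergence in the plane]\label{thm:plane}
Let $d=2$. There is $k\le CL$, independent of the data, with the following property. If $u$ is feasible and \eqref{eq:fista} is started at $z^0=Z(u-\varphi)$, then $u'=\varphi+\sum_\ell\Pi_\ell z^k_\ell$ is feasible and $E(u')\le E(u)/4$.
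\end{theorem}

\section{Convolutional neural network}

We use networks of U-net type, as in \cite{HGE,EHS}. An \emph{image} on level $\ell$ is an array indexed by all nodes of that level. A \emph{layer} is a convolution with kernels of size $3^d$, zero padding and a bias, optionally followed by an activation $\tau$. It has stride one, or stride two (passing to the next coarser level), or is transposed with stride two (passing to the next finer level). Its input channels may be any earlier images on one level, so skip connections are allowed.

The network receives three images on level $L$: the nodal values of $\kappa_h$, the load vector extended by zero, and the nodal values of $\varphi_h$. The interior values of its output define an element of $V_L$. The number $\#\Psi$ counts all kernel entries and biases, with no sharing between layers. The conditions on $\tau$ are those of \cite[Assumption 5.1]{EHS}. They hold, for example, for the softplus function.

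\begin{assumption}[Activation function]\label{ass:act}
The function $\tau$ is three times differentiable near some point $x_0$ with $\tau''(x_0)\neq0$. Moreover, $x\mapsto x^+$ is a uniform limit on $\R$ of functions $\varrho_2\circ\tau\circ\varrho_1$ with affine $\varrho_1,\varrho_2$.
\end{assumption}

\subsection{Expressivity}

An \emph{elementary operation} is a layer without activation that maps at most two images to one image, a componentwise product of two images, or the positive part of an image. The following emulation principle is the one used in \cite{HGE,EHS}.

\begin{lemma}[Emulation]\label{lem:emul}
Let Assumption~\ref{ass:act} hold, and let $\mathcal S$ be a map computed by $t$ elementary operations. For every bounded set of inputs and every $\varepsilon'>0$, there is a CNN with at most $Ct$ parameters that differs from $\mathcal S$ on this set by at most $\varepsilon'$ in each component.
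\end{lemma}

Applied to the two solvers, it gives the main result.

\begin{theorem}[CNN of polylogarithmic size]\label{thm:main}
Let Assumption~\ref{ass:act} hold. There is a constant $C=C(d,n_0,\mathfrak c,\mathfrak C)$ such that for all $L\in\mathbb N$, $R>0$ and $\varepsilon\in(0,1)$ there is a CNN $\Psi$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item For all $R$-admissible data, the output is feasible, and the solution $u^*$ of Problem~\ref{prob} satisfies
\[
\norm{\Psi(\kappa_h,f,\varphi_h)-u^*}_{H^1}\le\varepsilon R .
\]
\item The number of parameters satisfies
\[
\#\Psi\le\begin{cases}CL^2\log(2/\varepsilon)&\text{if }d=2,\\ CL^4\log(2/\varepsilon)&\text{for every }d.\end{cases}
\]
\end{enumerate}
\end{theorem}

Appendix~\ref{app:cnn} contains the proofs of both statements.

\begin{remark}
In \cite[Corollary 5.3]{EHS} the error is stated relative to the size of the individual data. The proof there fixes a bounded input set and one absolute emulation tolerance, so it concerns families whose sizes lie in an interval $[R_0,R]$ with $R_0>0$. For such a family, Theorem~\ref{thm:main} with $\varepsilon R_0/R$ in place of $\varepsilon$ gives the relative estimate. This adds the constant $\log(R/R_0)$ to $\log(2/\varepsilon)$.
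\end{remark}

\subsection{Dependence on the mesh}

The gain is most visible when the mesh is refined together with the accuracy. Suppose that the discretization error of a parametric family is uniformly $O(h^r)$ in $H^1$ for some $r>0$, and choose $h$ of order $\varepsilon^{1/r}$. Then Theorem~\ref{thm:main} approximates the solution of \eqref{eq:pde} to accuracy $\varepsilon$ with $O(\log^5(1/\varepsilon))$ parameters, and with $O(\log^3(1/\varepsilon))$ in the plane. The bound of \cite{EHS} is then algebraic in $1/\varepsilon$. Some growth in $L$ is unavoidable.

\begin{proposition}[Lower bound]\label{prop:lower}
There are $\varepsilon_0,h_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and $h\le h_0$, every CNN satisfying Theorem~\ref{thm:main}(i) has at least $\log_2(1/h)-3$ layers, and hence at least that many parameters.
\end{proposition}

\begin{proof}
Let the network have $t$ layers. On any path from the input, the $i$-th layer moves information by at most $2^ih$ in each coordinate. So an output value depends only on inputs within distance $2^{t+1}h$. Suppose that $2^{t+1}h\le1/4$.

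Take $\kappa_h\equiv\mathfrak c$ and $\varphi_h=0$. Compare the forcing $0$, whose solution is zero, with the forcing $f$ that equals $R$ on $\{x_1<1/4\}$ and zero elsewhere. The two outputs agree on $D'=D\cap\{x_1>3/4\}$. Since $A^{-1}$ has nonnegative entries, the second solution is $A^{-1}f$, and thus $\norm{A^{-1}f}_{L^2(D')}\le2\varepsilon R$. As $h\to0$, the Galerkin solution $A^{-1}f/R$ converges in $H^1$ to the solution of a fixed Poisson problem. That solution is positive in $D$ by the strong maximum principle. For small $\varepsilon_0$ and $h_0$ this is a contradiction.
\end{proof}

\section{Conclusion}

In terms of CNN expressivity, an obstacle costs at most a polylogarithmic factor over the known bound for the linear diffusion problem. The factor is $L$ in the plane and $L^3$ in any dimension. The optimal exponent of $L$ remains open. As in \cite{EHS}, the result concerns the existence of networks in exact arithmetic, and it bounds neither the size of the weights nor the effort of training. The constants have not been optimized, and the solvers have not been tested numerically.

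\begin{thebibliography}{99}\small
\bibitem{Badea} L. Badea. Global convergence rate of a standard multigrid method for variational inequalities. \emph{IMA J. Numer. Anal.} 34, 2014.
\bibitem{BT} A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.} 2, 2009.
\bibitem{BY} F. Bornemann and H. Yserentant. A basic norm equivalence for the theory of multilevel methods. \emph{Numer. Math.} 64, 1993.
\bibitem{BPV} J. H. Bramble, J. E. Pasciak and P. S. Vassilevski. Computational scales of Sobolev norms with application to preconditioning. \emph{Math. Comp.} 69, 2000.
\bibitem{BPX} J. H. Bramble, J. E. Pasciak and J. Xu. Parallel multilevel preconditioners. \emph{Math. Comp.} 55, 1990.
\bibitem{BS} S. C. Brenner and L. R. Scott. \emph{The Mathematical Theory of Finite Element Methods}. Third edition, Springer, 2008.
\bibitem{CPW} L. Chen, R. Peng and D. Wang. $\ell_2$-norm flow diffusion in near-linear time. arXiv:2105.14629.
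\bibitem{DM} M. E. Daube-Witherspoon and G. Muehllehner. An iterative image space reconstruction algorithm suitable for volume ECT. \emph{IEEE Trans. Med. Imaging} 5, 1986.
\bibitem{DLPS} J. Diakonikolas, C. Li, S. Padmanabhan and C. Song. A fast scale-invariant algorithm for non-negative least squares with non-negative data. arXiv:2203.03808.
\bibitem{Egg} P. P. B. Eggermont. Multiplicative iterative algorithms for convex programming. \emph{Linear Algebra Appl.} 130, 1990.
\bibitem{EHS} M. Eigel, C. Hei\ss{} and J. E. Sch\"utte. Multi-level neural networks for high-dimensional parametric obstacle problems. arXiv:2504.05026.
\bibitem{GK} C. Gr\"aser and R. Kornhuber. Multigrid methods for obstacle problems. \emph{J. Comput. Math.} 27, 2009.
\bibitem{HGE} C. Hei\ss, I. G\"uhring and M. Eigel. Multilevel CNNs for parametric PDEs. \emph{J. Mach. Learn. Res.} 24, 2023.
\bibitem{LS} D. D. Lee and H. S. Seung. Algorithms for non-negative matrix factorization. \emph{Adv. Neural Inf. Process. Syst.} 13, 2001.
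\bibitem{LST} C.-H. Liu, A. Sidford and T.-W. Tu. Near-optimal parallel $M$-matrix scaling. arXiv:2610.22302.
\bibitem{Oswald} P. Oswald. \emph{Multilevel Finite Element Approximation}. Teubner, 1994.
\bibitem{ParkAcc} J. Park. Accelerated additive Schwarz methods for convex optimization with adaptive restart. arXiv:2011.02695.
\bibitem{Park} J. Park. A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization. arXiv:2612.49630.
\bibitem{Rock} R. T. Rockafellar. Monotone operators and the proximal point algorithm. \emph{SIAM J. Control Optim.} 14, 1976.
\bibitem{SLB} M. Schmidt, N. Le Roux and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. \emph{Adv. Neural Inf. Process. Syst.} 24, 2011.
\bibitem{SS} C. Schwab and A. Stein. Deep solution operators for variational inequalities via proximal neural networks. \emph{Res. Math. Sci.} 9, 2022.
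\bibitem{Tai} X.-C. Tai. Rate of convergence for some constraint decomposition methods for nonlinear variational inequalities. \emph{Numer. Math.} 93, 2003.
\bibitem{Vladu} A. Vladu. Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices. arXiv:2504.20619.
\bibitem{ZW} C. Zhu and F. Wang. Fourier neural operators with least-squares readout refit for learning random obstacle-to-solution maps. arXiv:2606.29436.
\end{thebibliography}

\appendix

\section{Proofs for the solvers}\label{app:solver}

\begin{proof}[Proof of Lemma~\ref{lem:bpx}]
The sign condition follows from \eqref{eq:edges}. The spectral bounds follow from the Poincar\'e and inverse inequalities.

Put $m=\mu h^{-d}\le Ch^{-2}$, so that $\norm v_{A+\mu I}^2\simeq\norm{\nabla v}_{L^2}^2+m\norm v_{L^2}^2$. Let $k=k(\mu)$ be the least level with $h_k^{-2}\ge m$, and $k=L$ if there is none. Then $mh_k^2\le C$, and $h_k^{-2}\le4m$ if $k>1$. The matrix $\widetilde B=\sum_{\ell\ge k}h_\ell^{2-d}\Pi_\ell\Pi_\ell^\top$ is positive definite and has nonnegative entries. The formula for minimum norm solutions gives
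\[
\norm v_{\widetilde B^{-1}}^2=\min\sum_{\ell\ge k}h_\ell^{d-2}|v_\ell|^2\simeq\min\sum_{\ell\ge k}h_\ell^{-2}\norm{v_\ell}_{L^2}^2,
\]
where the minima are over all decompositions $v=\sum_{\ell\ge k}v_\ell$ with $v_\ell\in V_\ell$. For any such decomposition, \eqref{eq:bpx} and the Cauchy--Schwarz inequality yield
\[
\norm{\nabla v}_{L^2}^2+m\norm v_{L^2}^2\le\Bigl(C+m\sum_{\ell\ge k}h_\ell^2\Bigr)\sum_{\ell\ge k}h_\ell^{-2}\norm{v_\ell}_{L^2}^2\le C\sum_{\ell\ge k}h_\ell^{-2}\norm{v_\ell}_{L^2}^2 .
\]
Conversely, take a minimizing decomposition in \eqref{eq:bpx}. If $k>1$, merge its first $k$ terms into $\tilde v_k=v-\sum_{\ell>k}v_\ell\in V_k$. Then
\[
h_k^{-2}\norm{\tilde v_k}_{L^2}^2\le8m\norm v_{L^2}^2+C\sum_{\ell>k}h_\ell^{-2}\norm{v_\ell}_{L^2}^2\le8m\norm v_{L^2}^2+C\norm{\nabla v}_{L^2}^2 .
\]
Hence $\norm v_{\widetilde B^{-1}}\simeq\norm v_{A+\mu I}$, and a fixed multiple of $\widetilde B$ has the stated properties.
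\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mult}]
The number of steps is $O(K+\log(\overline a/\zeta))$, which is at most $C_\gamma\mathcal L/\theta$. Write $p=z-s$.

\emph{Step 1: the vectors $a$ and $q$.} We have $p\le z$ and $\norm{\zeta\one}_{B^{-1}}\le\theta\sigma$. Hence every $x\ge0$ supported in $\{a>0\}$ satisfies
\begin{equation}\label{eq:dual}
\ip{p,x}\le\sigma\norm x_B,\qquad \ip{\zeta\one,x}\le\theta\sigma\norm x_B,\qquad \ip{a,x}\le4\sigma\norm x_B .
\end{equation}
The choice $x=a$ gives $|a|\le\overline a$. Each Newton step squares $1-2a_iq_i$, which starts at $1-a_i/\overline a\in[0,1]$. So $q$ stays positive, and at the end
\[
0\le1-2a_iq_i\le e^{-a_i/\zeta}\le\zeta/(a_i+\zeta).
\]
Therefore
\begin{equation}\label{eq:q}
2a_i\le1/q_i\le2(a_i+\zeta)\qquad\text{whenever }a_i>0 .
\end{equation}

\emph{Step 2: growth of the iterates.} Since $\Phi\ge3/4$, all $x^k$ have the same support $S=\{i:a_i>0,\ c_i>0\}$, and $0\le x^k\le c$. For one iteration write $x=x^k$, $x'=x^{k+1}$, $\xi=\xi^k=x'-x$ and $t=q(a-Bx)$. As $Bx\ge0$, we have $t\le1/2$. Note that $\Phi(t)=1+t+t^2$ for $|t|\le1/2$ and $\Phi(t)=3/4$ for $t\le-1/2$. It follows that $\Phi(t_i)\ge e^{t_i}$ and $\xi_it_i\ge0$.

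A component can increase only if $t_i>0$, and then by a factor less than two. In that case $\underline bx_i\le B_{ii}x_i\le(Bx)_i<a_i$, because $B$ has nonnegative entries. By induction,
\begin{equation}\label{eq:growth}
x^k\le\min\{c,2a/\underline b\}\le e^\Lambda x^0 .
\end{equation}

\emph{Step 3: descent.} Let $F(x)=\frac12\norm x_B^2-\ip{a,x}$. For $i\in S$ we have $q_i(Bx)_i\le\frac12-t_i$, and so
\[
\frac{|\xi_i|}{x_i}\,q_i(Bx)_i\le|\Phi(t_i)-1|\,(\tfrac12-t_i)\le|t_i| .
\]
The last inequality follows from $(1+t)(\frac12-t)\le1$ for $|t|\le\frac12$, and from $\frac14(\frac12+|t|)\le|t|$ for $t\le-\frac12$. Using $B_{ij}\ge0$ and $2\xi_i\xi_j\le\xi_i^2x_j/x_i+\xi_j^2x_i/x_j$, we obtain
\[
\norm\xi_B^2\le\sum_{i\in S}\frac{\xi_i^2}{x_i}(Bx)_i\le\sum_{i\in S}\frac{\xi_it_i}{q_i}=\ip{\xi,a-Bx}.
\]
Thus $F(x)-F(x')\ge\frac12\ip{\xi,a-Bx}\ge0$. Moreover, $F(x^0)\le0$ because $a\ge\overline bx^0$. By \eqref{eq:dual}, $F(x^k)\ge\frac12\norm{x^k}_B^2-4\sigma\norm{x^k}_B\ge-8\sigma^2$. Consequently
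\begin{equation}\label{eq:descent}
\norm{x^k}_B\le8\sigma,\qquad\norm\nu_B\le8\sigma,\qquad\sum_{k<K}\ip{\xi^k,a-Bx^k}\le16\sigma^2 .
\end{equation}

\emph{Step 4: a scalar inequality.} Fix $i\in S$, omit the index, and put $l=\log(x'/x)$. We claim that every real $y$ with $0\le y\le c$ satisfies
\begin{equation}\label{eq:scalar}
(y-x)t\le yl-\xi+4\xi t .
\end{equation}
If $l\ge t$, it suffices to show $\xi(1-4t)\le xt$. There are three cases.
\begin{itemize}
\item For $t\ge0$, use $0\le\xi\le xt(1+t)$ and $(1+t)(1-4t)^+\le1$.
\item For $-\frac12\le t<0$, use $\xi=xt(1+t)$ and $(1+t)(1-4t)\ge1$.
\item For $t<-\frac12$, we have $\xi=-x/4$ and $\xi(1-4t)=xt-x/4$.
\end{itemize}
If $l<t$, the cap in \eqref{eq:mult} is active, so $x'=c\ge y$. Since $x'l\ge\xi$, we get
\[
(y-x)t=(y-x')t+\xi t\le(y-x')l+\xi t\le yl-\xi+\xi t .
\]
As $\xi t\ge0$, this proves \eqref{eq:scalar}.

\emph{Step 5: summation.} Let $y\in\R^N$ satisfy $0\le y\le c$ and be supported in $\{p>0\}$. Its support lies in $S$, and there $a_i\ge\zeta$, so $1/q_i\le4a_i$ by \eqref{eq:q}. Also, \eqref{eq:dual}, \eqref{eq:q} and \eqref{eq:descent} give
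\[
\sum_{i\in S}x_i^0/q_i\le2\ip{a+\zeta\one,x^0}\le80\sigma^2 .
\]
Divide \eqref{eq:scalar} by $q_i$ and sum over $i\in S$ and $k<K$. The terms $l$ and $\xi$ telescope. With \eqref{eq:growth} and \eqref{eq:descent} we find
\[
\sum_{k<K}\ip{y-x^k,a-Bx^k}\le4\Lambda\ip{y,a}+80\sigma^2+64\sigma^2 .
\]
Divide by $K\ge8\Lambda/\theta\ge8/\theta$ and use that $x\mapsto\ip{x,a-Bx}$ is concave. This yields
\[
\ip{y,(1-\theta/2)a-B\nu}\le\ip{\nu,a-B\nu}+18\theta\sigma^2 .
\]
Here $(1-\theta/2)a\ge p$, because $(1-\theta/2)(1+\theta)\ge1$. Furthermore,
\[
\ip{\nu,a-p}=\theta\ip{\nu,p}+(1+\theta)\ip{\nu,\zeta\one}\le24\theta\sigma^2
\]
by \eqref{eq:dual} and \eqref{eq:descent}. Hence
\[
\ip{y,p-B\nu}-\ip{\nu,p-B\nu}\le42\,\theta\sigma^2 .
\]
Since $B\nu\ge0$, the vector $p-B\nu$ is positive only where $p$ is. The supremum of the first term over all permitted $y$ is therefore $H(z-B\nu)$, also for $c\equiv\infty$. The claim follows.
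\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:push}]
The numbers $1/\theta_i$ grow geometrically and $1/\theta_{i_*}\le C_\gamma/\delta$. This gives the number of steps.

Let $w^*$ minimize $\mathcal P(w)=\frac12\norm w_M^2-\ip{g,w}+H(w)$, so that $\nu^*=g-Mw^*\in\partial H(w^*)$. Since $H\ge0=H(0)$, we have $\ip{\nu^*,w^*}\ge0$, and hence $\norm{w^*}_M\le\sigma$. With $r=\sigma/\sqrt\gamma$, it follows that $\norm{w^*}_{B^{-1}}\le r$. Also $\norm{Bg}_{B^{-1}}\le\norm g_{M^{-1}}\le r$. The matrix $T=I-BM$ is self-adjoint in the inner products of $B^{-1}$ and of $M$, and its spectrum lies in $[0,1-\gamma]$.

We show by induction that
\begin{equation}\label{eq:contr}
\norm{w^i-w^*}_{B^{-1}}\le\rho^ir .
\end{equation}
This holds for $i=0$. If it holds for $i$, then $z^i=Tw^i+Bg$ satisfies $\norm{z^i}_{B^{-1}}\le3r$, and Lemma~\ref{lem:mult} gives
\[
\Delta_i:=\Delta(w^{i+1},\nu^i)\le576\,\theta_ir^2=(\gamma\rho^ir/2)^2 .
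\]
Adding the two inequalities
\begin{align*}
H(w^*)&\ge\ip{\nu^i,w^*-s}=H(w^{i+1})-\Delta_i+\ip{\nu^i,w^*-w^{i+1}},\\
H(w^{i+1})&\ge H(w^*)+\ip{\nu^*,w^{i+1}-w^*}
\end{align*}
gives $\ip{\nu^i-\nu^*,w^{i+1}-w^*}\ge-\Delta_i$. By \eqref{eq:push},
\[
w^{i+1}-w^*=T(w^i-w^*)-B(\nu^i-\nu^*).
\]
Testing with $B^{-1}(w^{i+1}-w^*)$ shows that $X=\norm{w^{i+1}-w^*}_{B^{-1}}$ satisfies $X^2\le(1-\gamma)\rho^irX+\Delta_i$. Hence $X\le(1-\gamma)\rho^ir+\sqrt{\Delta_i}\le\rho^{i+1}r$, which proves \eqref{eq:contr}.

Next, $g-\nu^i-Mw^{i+1}=B^{-1}T(w^{i+1}-w^i)$. By \eqref{eq:contr}, this vector has $B$-norm at most $2\rho^ir$. Denote by $\mathcal G(w,\nu)$ the left-hand side of the asserted estimate. As $M^{-1}\preceq B/\gamma$, we obtain
\[
\mathcal G(w^{i+1},\nu^i)\le\Delta_i+2\rho^{2i}r^2/\gamma\le3\gamma^{-2}\rho^{2i}\sigma^2 .
\]
For $i=i_*$ this is at most $\delta\sigma^2$.

It remains to check that passing to $w^+$ does not increase $\mathcal G$. Expanding the square gives
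\[
\mathcal G(w,\nu)=\mathcal P(w)+\tfrac12\norm{g-\nu}_{M^{-1}}^2+\ip{\nu,s}.
\]
The off-diagonal entries of $M$ are nonpositive, so $\ip{Mw^+,w^-}\le0$ and $\norm{w^+}_M\le\norm w_M$. Further, $\ip{g,w^+}\ge\ip{g,w}$ because $g\ge0$, and $H(w^+)=H(w)$ because $s\ge0$. Thus $\mathcal P(w^+)\le\mathcal P(w)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
There are $2n$ calls of $\Push$. Each has $1/\delta=O(n)$ and $\mathcal L=O(n+\log N)$, and the remaining work is at most $C_\gamma n^2$ steps. This gives the number of steps.

The algorithm commutes with a joint scaling of $u,f,\varphi,\eta$, so we assume $\eta=1$. Define
\[
r_j=f+\lambda_j-Au_j,\qquad\chi_j=r_j-g_j,\qquad\pi_j=\ip{\lambda_j,u_j-\varphi}.
\]
These are the residual, its dropped part and the complementarity gap. We use the identity
\begin{equation}\label{eq:id}
J(v-w)-J(v)=\ip{f-Av,w}+\tfrac12\norm w_A^2 .
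\end{equation}

\emph{Step 1: initialization.} By construction, $u_0\ge\varphi$, $\lambda_0\ge0$, $\pi_0=0$ and $\chi_0=0$. Moreover, $\ip{\lambda_0,w_0}=-\ip{\lambda_0,u-\varphi}\le0$. So \eqref{eq:id} gives
\[
J(u)-J(u_0)=\ip{g_0-\lambda_0,w_0}+\tfrac12\norm{w_0}_A^2\ge\tfrac\beta2|w_0|^2 .
\]
Since $|g_0|\le\beta|w_0|$, we conclude that
\begin{equation}\label{eq:init}
E(u_0)\le1,\qquad|g_0|^2/\mu_0\le2 .
\end{equation}

Put $\sigma_j^2=2|g_{j-1}|^2/\mu_{j-1}+1/n$. We prove by induction on $m=1,\dots,n$ that
\begin{equation}\label{eq:ind}
\sum_{j=1}^m\sigma_j^2\le16\qquad\text{and}\qquad E(u_j)\le2\ \text{ for }0\le j<m .
\end{equation}
For $m=1$ this follows from \eqref{eq:init}. Assume \eqref{eq:ind} for some $m\le n$.

\emph{Step 2: the errors of the stages $j\le m$.} We have $\sigma_j\in[1/\sqrt n,4]$ and
\[
\norm{g_{j-1}^\pm}_{M_j^{-1}}^2\le|g_{j-1}|^2/\mu_j\le\sigma_j^2 .
\]
So Lemma~\ref{lem:push} applies with $\sigma=\sigma_j$, successively for $j=1,\dots,m$. It shows that $u_j\ge\varphi$, $w_j^\downarrow\ge0$, $\nu_j^\downarrow\ge0$ and $0\le\lambda_{j-1}-\nu_j^\uparrow\le\lambda_{j-1}$. In particular, $\lambda_j\ge0$. The defects $\Delta$ of the two calls are
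\[
\ip{\lambda_{j-1}-\nu_j^\uparrow,w_j^\uparrow}\le\delta\sigma_j^2,\qquad
\ip{\nu_j^\downarrow,u_j-\varphi}\le\delta\sigma_j^2 .
\]
Therefore
\[
\pi_j\le\ip{\lambda_{j-1}-\nu_j^\uparrow,\,u_{j-1}-\varphi+w_j^\uparrow}+\ip{\nu_j^\downarrow,u_j-\varphi}\le\pi_{j-1}+2\delta\sigma_j^2 .
\]
The vector $e_j$ is the difference of the residuals of the two calls. Hence $\epsilon_j:=\norm{e_j}_{M_j^{-1}}$ satisfies $\epsilon_j^2\le8\delta\sigma_j^2$. By \eqref{eq:ind} and the choice of $\delta$,
\begin{equation}\label{eq:errors}
\pi_j\le\frac1{400n},\qquad\sum_{j=1}^m\epsilon_j^2\le\frac1{100n},\qquad\sum_{j=1}^m\epsilon_j\le\frac1{10}.
\end{equation}

\emph{Step 3: the dropped residual.} The definitions of $e_j$ and $g_j$ give
\begin{equation}\label{eq:res}
r_j=\chi_{j-1}+e_j+\mu_jw_j,\qquad\chi_j-\chi_{j-1}=Av_j+(e_j-M_jv_j).
\end{equation}
With $T=I-B_{\mu_j}M_j$ we have $v_j=(I-T^{\lceil n/\gamma\rceil})M_j^{-1}e_j$. It follows that $\norm{v_j}_{M_j}\le\epsilon_j$ and $\norm{e_j-M_jv_j}_{M_j^{-1}}\le e^{-n}\epsilon_j$. Since $A\preceq M_j\preceq2^nA$, both $Av_j$ and $e_j-M_jv_j$ have $A^{-1}$-norm at most $\epsilon_j$. Hence
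\begin{equation}\label{eq:chi}
\sum_{j=1}^m\norm{\chi_j-\chi_{j-1}}_{A^{-1}}\le\tfrac15 .
\end{equation}

\emph{Step 4: the energy estimate.} Feasibility of $u_{j-1}$ gives $\ip{\lambda_j,w_j}\le\pi_j$. By \eqref{eq:id} and \eqref{eq:res},
\begin{align*}
J(u_{j-1})-J(u_j)&=\tfrac12\mu_j|w_j|^2+\tfrac12\norm{w_j}_{M_j}^2+\ip{e_j+\chi_{j-1}-\lambda_j,w_j}\\
&\ge\tfrac12\mu_j|w_j|^2-\tfrac12\epsilon_j^2-\pi_j+\ip{\chi_{j-1},w_j}.
\end{align*}
Summation by parts gives
\[
\sum_{j=1}^m\ip{\chi_{j-1},w_j}=\sum_{i=1}^{m-1}\ip{\chi_i-\chi_{i-1},u_m-u_i}.
\]
By \eqref{eq:excess} and \eqref{eq:ind}, $\norm{u_m-u_i}_A\le\sqrt{2E(u_m)}+2\le E(u_m)+\frac52$ for $i<m$. Summing the energy inequalities and using \eqref{eq:init}, \eqref{eq:errors} and \eqref{eq:chi}, we obtain
\[
E(u_m)+\frac12\sum_{j=1}^m\mu_j|w_j|^2\le1+\frac1{200}+\frac1{400}+\frac15\Bigl(E(u_m)+\frac52\Bigr)\le\frac85+\frac15E(u_m).
\]
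Thus $E(u_m)\le2$ and $\sum_{j=1}^m\mu_j|w_j|^2\le16/5$. Since $\mu_j|v_j|^2\le\epsilon_j^2$, the triangle inequality gives
\begin{equation}\label{eq:loads}
\sum_{j=1}^m|g_j|^2/\mu_j\le\bigl(\sqrt{16/5}+1/10\bigr)^2\le4 .
\end{equation}
If $m<n$, then \eqref{eq:init} and \eqref{eq:loads} show that $\sum_{j=1}^{m+1}\sigma_j^2\le2(2+4)+1\le16$. This closes the induction. In particular, Steps 2--4 hold for $m=n$, and $u_n$ is feasible.

\emph{Step 5: the final error.} We have $\mu_n\le\alpha/16$, so \eqref{eq:loads} gives $\norm{g_n}_{A^{-1}}^2\le4\mu_n/\alpha\le1/4$. Together with \eqref{eq:chi}, this yields $\norm{r_n}_{A^{-1}}\le7/10$. Finally, \eqref{eq:id}, $\lambda_n\ge0$ and $u^*\ge\varphi$ imply
\[
E(u_n)=\ip{\lambda_n-r_n,u_n-u^*}-\tfrac12\norm{u_n-u^*}_A^2\le\pi_n+\tfrac12\norm{r_n}_{A^{-1}}^2\le\frac1{400}+\frac{49}{200}<\frac14 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
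Following the argument of \cite{Tai}, we first show that
\begin{equation}\label{eq:stable}
|Z(s)-Z(s')|^2\le CL^2\norm{s-s'}_A^2\qquad\text{for all }s,s'\ge0 .
\end{equation}
Extend $e=s-s'\in V_L$ by zero to the plane. At an interior node $x$ of level $\ell$, the value $m_\ell(s)(x)$ is the minimum of $s$ over a set of fine nodes. This set does not depend on $s$ and lies in $x+[-h_\ell,h_\ell]^2$. Hence $m_\ell(s)(x)-m_\ell(s')(x)$ lies between the minimum and the maximum of $e$ on that square. The same holds at boundary nodes, where the difference is $0=e(x)$.

For $\ell\ge2$, the value of a prolongated function at $x$ is a convex combination of its values at nodes of level $\ell-1$ in $x+[-h_\ell,h_\ell]^2$, boundary nodes included. It follows that
\[
|Z_\ell(s)(x)-Z_\ell(s')(x)|\le\osc_{Q_x}e,\qquad Q_x=x+[-3h_\ell,3h_\ell]^2 .
\]
The squares $Q_x$ of one level have bounded overlap. So \eqref{eq:sobolev} gives $|Z_\ell(s)-Z_\ell(s')|^2\le CL\norm{\nabla e}_{L^2}^2$. Level $1$ has a bounded number of nodes, and the same bound follows there with $\overline D$ in place of $Q_x$. Summing over $\ell$ proves \eqref{eq:stable}.

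Every $z\ge0$ represents a feasible vector, so $u'$ is feasible. By \eqref{eq:decomp}, $z^*=Z(u^*-\varphi)$ minimizes $G$ over $z\ge0$. Now \eqref{eq:fistarate}, \eqref{eq:stable} and \eqref{eq:excess} give $E(u')\le CL^2E(u)/(k+1)^2$. A sufficiently large fixed multiple $k$ of $L$ proves the claim.
\end{proof}

\section{Proofs for the networks}\label{app:cnn}

\begin{proof}[Proof of Lemma~\ref{lem:emul}]
Convolutions are represented exactly. Positive parts are approximated with one activation channel by Assumption~\ref{ass:act}. By Taylor's theorem,
\[
\frac{\tau(x_0+\vartheta x)-2\tau(x_0)+\tau(x_0-\vartheta x)}{\vartheta^2\tau''(x_0)}\longrightarrow x^2\qquad(\vartheta\to0)
\]
uniformly on bounded sets. Since $4xy=(x+y)^2-(x-y)^2$, products are approximated with four activation channels. So each elementary operation is a limit of networks of one fixed size, uniformly on bounded sets.

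The exact operations are uniformly continuous on bounded sets and map bounded sets to bounded sets. By induction over the $t$ operations, all intermediate images of the composed networks converge to the exact ones, uniformly on the given input set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The exact iteration.} Start from the feasible vector $u^{(0)}=\varphi^+$. Since $\varphi_h\le0$ on $\partial D$, the corresponding element of $V_L$ is the nodal positive part of $\varphi_h$. By \eqref{eq:edges}, $\norm{\varphi^+}_A^2\le\mathfrak C\norm{\varphi_h}_{H^1}^2$. Comparison with the unconstrained minimum of $J$ gives
\[
E(u^{(0)})\le\tfrac12\norm{\varphi^+-A^{-1}f}_A^2\le(C_1R)^2,\qquad C_1\simeq1 .
\]
Obtain $u^{(k+1)}$ from $u^{(k)}$ by Algorithm~\ref{alg} with $\eta=2^{-k}C_1R$. For $d=2$, use the cycle of Theorem~\ref{thm:plane} instead. In both cases $u^{(k)}$ is feasible and $E(u^{(k)})\le4^{-k}(C_1R)^2$. By \eqref{eq:excess} and the Poincar\'e inequality, there is $m\le C\log(2/\varepsilon)$ such that
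\begin{equation}\label{eq:exact}
\norm{u^{(m)}-u^*}_{H^1}\le\varepsilon R/2
\end{equation}
for all $R$-admissible data. No scalar parameter of this computation depends on the individual data.

\emph{Elementary operations.} We store vectors as images that vanish at boundary nodes. This is restored after each operation by multiplication with the indicator of the interior nodes. To generate that indicator on a level, start from the constant image $1$, sum over the $2d$ axis neighbors with zero padding, subtract $2d-1$, and take the positive part.

By \eqref{eq:edges}, $(Av)(x)=\sum_{x'}\omega_{xx'}(v(x)-v(x'))$ at each interior node $x$, where $x'$ runs over the $2d$ axis neighbors. For each direction, the weight is a convolution of the coefficient image and the difference is a convolution of $v$. So an application of $A$ takes $O(1)$ elementary operations.

The matrices $P_\ell^\top$ and $P_\ell$ are a strided and a transposed strided convolution. To apply $B_\mu$, restrict successively down to level $k(\mu)$, scale, and add up while prolongating. This takes $O(L)$ elementary operations. Each step therefore takes $O(L)$ elementary operations. By Lemma~\ref{lem:bpx}, $n=O(L)$ and $\gamma\simeq1$, and clearly $\log N=O(L)$. By Theorem~\ref{thm:cycle}, one shift cycle takes $O(L^4)$ elementary operations.

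For $d=2$, the image $m_\ell(s)$ is the minimum of seven strided convolutions of $m_{\ell+1}(s)$, and $\min\{x,y\}=x-(x-y)^+$. So $Z$ takes $O(L)$ elementary operations. The same holds for one iteration of \eqref{eq:fista}, because
\[
(\nabla G(z))_\ell=\Pi_\ell^\top\Bigl(A\Bigl(\varphi+\sum_{i=1}^L\Pi_iz_i\Bigr)-f\Bigr)
\]
is computed for all $\ell$ by one pass up and one pass down the levels. One planar cycle thus takes $O(L^2)$ elementary operations.

\emph{Emulation.} The map from the data to $u^{(m)}$ consists of $O(L^4m)$ elementary operations, and of $O(L^2m)$ for $d=2$. For fixed $L$ and $R$, the admissible input images form a bounded set. Lemma~\ref{lem:emul} gives a CNN of the size stated in (ii) with componentwise error at most $\varepsilon'$, for any $\varepsilon'>0$. Add $\varepsilon'$ to its output. The result lies between $u^{(m)}$ and $u^{(m)}+2\varepsilon'\one$, so it is feasible. Since all norms on $V_L$ are equivalent, $\varepsilon'$ can be chosen so that its $H^1$ distance from $u^{(m)}$ is at most $\varepsilon R/2$. This choice does not affect the number of parameters. Together with \eqref{eq:exact}, this proves (i).
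\end{proof}

\end{document}
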